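# Sub-Nyquist Identification of Multitone Signals With a Nonrandom Time-Based Analog-to-Digital Converter

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pulse-position-modulation (PPM) converter records the times at which a voltage ramp crosses its input. Yenduri *et al.* randomized the start of each ramp in order to run it below the Nyquist rate. We ask which finite sums of sinusoids the regular converter, with strictly periodic ramps, actually confuses. With exact timing, and at any ramp rate, a slew-limited input shares its infinite output with another such sum if and only if that output is periodic. Suppose next that an $r$-tone input has no period that is a multiple of the ramp period. Then, for all but countably many trigger times, any $3r+2$ exact outputs determine it among signals with at most $r$ tones of unrestricted frequency. This count cannot be lowered, and an exceptional trigger time can require more than $\exp(r^{1/3})$ outputs when $r$ is large. For slew-limited nonresonant inputs, we give an exact reconstruction from an infinite record quantized by two time thresholds. The thresholds lie $\Delta$ apart within the signal range, and frequencies up to $1/(2\Delta)$ are allowed. Finally, for one tone in Gaussian noise of the same size, we find the order of the number of ramps needed to unfold a known aliased frequency.

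**Index Terms**—Aliasing, analog-to-digital conversion (ADC), Ax–Schanuel theorem, compressive sampling, pulse-position modulation, time encoding.

## I. INTRODUCTION

Time-based converters suit low-voltage circuits because they measure a delay instead of a voltage. The PPM ADC [2] measures the delay between the start of a ramp and its crossing with the input. Yenduri *et al.* [1] turned it into a compressive sampler by starting each ramp at a random time. They kept the periodic design, called the *regular* PPM ADC, as a baseline, and found that their reconstruction algorithm failed on it at low rates. They attributed this to sampling times that are nonrandom and signal dependent.

This leaves open whether the regular converter loses the information at all. A uniform sampler does, since it cannot separate frequencies that differ by the sampling rate. A PPM ADC, however, samples at times that the input itself displaces. We show that this displacement removes aliasing, with one exactly described exception: a slew-limited multitone input has an alias only when the output repeats (Theorem 3).

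Our main result concerns finite records. The analysis in [1] already treats the instant at which observation begins as random. We prove that this single number can replace all the random ramp positions, as far as uniqueness is concerned. A signal with $r$ tones and an offset has $3r+1$ parameters. Unless the input repeats between two of the ramps, $3r+2$ exact outputs determine it for all but countably many starting instants (Theorem 2). No bandwidth or frequency separation is assumed.

Section II reviews earlier work, and Section III states the model. Section IV contains the uniqueness theorems. Section V treats quantized and noisy outputs, and Section VI discusses the consequences. The proofs are in Appendixes A–F.

## II. ALIASING AND TIME-BASED SAMPLING

The standard recovery theorems for time encoding of bandlimited signals require crossings at the Nyquist density [3]. The same density is used for the delta-ramp encoder [4], which is mathematically equivalent to the regular PPM ADC. Sub-Nyquist time encoders for pulse streams first filter the input down to a few known harmonics [5].

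When frequencies are unknown, aliasing is usually removed by designing the clock. One can use random times [1], [6], a second shifted grid [7], or a modulated clock, as in the Nyquist folding receiver [8]. Sontag [9] proved that $2p+1$ generic experiments distinguish all distinguishable members of an analytic family with $p$ parameters. That theorem needs freely chosen experiments and does not cover a periodic clock.

The closest observation we know is in pulsar astronomy [10]. There, a PPM train modulated by one tone is compared with the train modulated by its alias, and the higher harmonics are proposed as a way to tell them apart. We know of no uniqueness theorem for multitone inputs in this regime. Irregularity of the sampling times is not enough to give one, since some nonperiodic perturbations of a lattice are zero sets of trigonometric sums [11].

Our tool is Ax's theorem [12, Theorem 3], in the following form. Here td denotes transcendence degree over $\mathbb C$.

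*Let $f_1,\dots,f_N$, $N\ge1$, be holomorphic on a disc, and suppose that no nontrivial rational combination of them is constant. Then*

$$\operatorname{td}\,\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ge N+1. \tag{1}$$

Using (1) to control unexpectedly large intersections is an idea from Zilber's work on exponential sums [13]. Appendix B follows that general strategy.

## III. RECONSTRUCTION PROBLEM

### A. The Converter

We measure time in units of the ramp period $T$ and voltage in units of $mT$, where $m$ is the ramp slope. Ramp $k$ starts at time $\tau_k$ and meets the input $x$ at a time $t_k$. The output is

$$s_k=t_k-\tau_k=x(t_k). \tag{2}$$

The regular converter has $\tau_k=\tau+k$ for $k=0,1,\dots$. We call $\tau$ the *trigger time*.

A physical ramp has finite duration. Replacing $x(t)$ by $x(t-c)+c$ delays every crossing by $c$, so the small signals in our examples can be centered in the input range.

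### B. Signal Model

An *$r$-tone signal* is

$$x(t)=a_0+\sum_{j=1}^r a_j\cos(\omega_jt+\phi_j), \tag{3}$$

with $a_1,\dots,a_r>0$ and distinct $\omega_j>0$. A *multitone* signal is one of this form for some $r\ge0$. It is *slew-limited* if

$$\rho(x)=\sum_j a_j\omega_j<1.$$

Each ramp then has exactly one crossing. The condition compares the input with the slope of the ramp and places no restriction on the ramp rate.

A signal $z$ *matches* ramp $k$ if $z(t_k)=s_k$. Any signal that produces the same output as $x$ must match. We do not require $z$ to be slew-limited.

## IV. UNIQUENESS OF RECONSTRUCTION

### A. Number of Ramps

We allow an arbitrary fixed pattern of start times, $\tau_k=\tau+\sigma_k$ for $k=1,\dots,K$, subject to

$$x(t+\sigma_k-\sigma_l)\not\equiv x(t)\qquad(k\ne l). \tag{4}$$

If (4) fails, two ramps see the same waveform. Otherwise the outputs, as functions of the one variable $\tau$, satisfy no polynomial relation.

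**Lemma 1:** Let $x$ be a nonconstant multitone signal satisfying (4). Let $t_k(\tau)$ be holomorphic solutions of $t_k-x(t_k)=\tau+\sigma_k$ on a disc. Then $s_1,\dots,s_K$ are algebraically independent over $\mathbb C$.

See Appendix A for proof.

Theorem 2 says that a wrong signal can match no more ramps than it has parameters. Parts (a) and (b) need no slew limit, and any crossing of each ramp may be used.

**Theorem 2:** Let $x$ be a nonconstant multitone signal satisfying (4), and let $\Omega$ be a countable set of frequencies. For all $\tau$ outside a countable set, which depends on $x$, $\Omega$ and the $\sigma_k$, the following hold.

(a) If $z\ne x$ has at most $n$ tones and matches all $K$ ramps, then $K\le3n+1$.

(b) If, in addition, the frequencies of $z$ lie in $\Omega$, then $K\le2n+1$.

Part (a) is sharp for the regular converter. For each $r\ge1$ there are a slew-limited $r$-tone signal with no integer period and an interval of trigger times, such that at each of these times another slew-limited $r$-tone signal gives the same first $3r+1$ outputs.

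See Appendix B for proof.

Suppose that $x$ has $r\ge1$ tones and no integer period. There are countably many finite sets of ramps. Hence, for all but countably many $\tau$, *any* $3r+2$ outputs of the regular converter determine $x$ among signals with at most $r$ tones. It follows that a record of $K$ outputs still determines $x$ when up to $(K-3r-2)/2$ of them, in unknown positions, are arbitrarily corrupted.

Part (b) covers the frequency grid of [1]. If $x$ lies on the grid and has no integer period below $2r+2$, then $2r+2$ consecutive outputs determine it among grid signals with at most $r$ tones, again for all but countably many $\tau$.

### B. Arbitrary Trigger Time

The next theorem has no exceptional trigger times and does not bound the number of tones in $z$.

**Theorem 3:** Let a slew-limited multitone signal $x$ drive the regular converter, with any trigger time.

(a) If $(s_k)_{k\ge0}$ is not periodic, then $x$ is the only multitone signal that matches every ramp.

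(b) If it is periodic, then infinitely many slew-limited multitone signals produce the same output.

See Appendix C for proof.

An output of period $q$ makes $x(t_0+qn)$ constant in $n$. Case (a) therefore applies whenever, for some $j$, none of the numbers $\omega_j$ and $\omega_j\pm\omega_l$, $l\ne j$, is a rational multiple of $2\pi$. A single slew-limited tone has an alias exactly when its frequency is a rational multiple of the ramp rate.

On bounded classes a finite record is always enough, but it may have to be very long.

**Theorem 4:** Consider the regular converter with any fixed trigger time.

(a) Fix $r$, $C$ and $\rho_0<1$. Consider signals with at most $r$ tones, with $|a_0|,a_j,\omega_j\le C$ and $\rho\le\rho_0$. There is a number $K_0$ such that any two of them with the same first $K_0$ outputs are equal or have a common periodic output.

(b) For all large $r$ there are two distinct slew-limited signals with at most $r$ tones whose outputs are not periodic and agree on more than $\exp(r^{1/3})$ initial ramps.

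See Appendix D for proof.

## V. RECONSTRUCTION ALGORITHM

We now quantize the output, and absorb $\tau$ into the phases. For a slew-limited input, $u-x(k+u)$ is increasing in $u$. Comparing the output with a threshold $u$ of the time-to-digital converter (TDC) therefore gives the bit

$$b_k(u)=\mathbf 1\{s_k>u\}=\mathbf 1\{x(k+u)>u\}. \tag{5}$$

Each threshold thus takes one-bit samples on its own *fixed* grid $\mathbb Z+u$. Two thresholds $u_1<u_2$ supply two grids separated by $\Delta=u_2-u_1$. This lets us use the shift principle of [7] with a single comparator and a single clock. Define

$$D_u^K(\xi)=\frac1K\sum_{k=0}^{K-1}b_k(u)e^{-i\xi k},\qquad D_u(\xi)=\lim_{K\to\infty}D_u^K(\xi).$$

The algorithm in Table I separates the input tones from the intermodulation products created by quantization, and then unfolds them. The argument of a complex number is taken in $(-\pi,\pi]$.

**TABLE I. Two-Threshold Reconstruction**

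| INPUT: the bit streams $b_k(u_1)$ and $b_k(u_2)$. OUTPUT: the signal (3). |
|---|
| 1. Set $\Gamma=\{0\}\subset\mathbb R/2\pi\mathbb Z$. |
| 2. If $D_{u_1}$ vanishes outside $\Gamma$, go to step 5. Otherwise choose $\xi\notin\Gamma$ at which $D_{u_1}$ has the largest modulus. |
| 3. Put $\nu=\Delta^{-1}\arg\big(D_{u_2}(\xi)/D_{u_1}(\xi)\big)$. If $\nu<0$, change the signs of $\nu$ and $\xi$. |
| 4. Record a tone of frequency $\nu$ and phase $\arg D_{u_1}(\xi)-u_1\nu$. Replace $\Gamma$ by $\Gamma+\mathbb Z\xi$ and return to step 2. |
| 5. Solve the linear inequalities (5), for $u=u_1,u_2$ and all $k$, for the offset and amplitudes. |

### A. Analysis of Algorithm

On the torus $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$, let

$$B_u(\psi)=\mathbf 1\Big\{a_0+\sum_ja_j\cos\psi_j>u\Big\}.$$

Write $\widehat B_u(\mathbf n)$ for its Fourier coefficients, and put $\beta_j(u)=\widehat B_u(\mathbf e_j)=\widehat B_u(-\mathbf e_j)$. Lemma 5 says that each tone is stronger than every intermodulation product in which it takes part. It is a torus analog of a standard bound for monotone Boolean functions [14].

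**Lemma 5:** If $|u-a_0|<\sum_{j\ge1}a_j$, then $\beta_j(u)>0$. Moreover, $|\widehat B_u(\mathbf n)|<\beta_j(u)$ whenever $n_j\ne0$ and $\mathbf n\ne\pm\mathbf e_j$.

Call $x$ *nonresonant* if $\omega_1,\dots,\omega_r,2\pi$ are linearly independent over $\mathbb Q$. This holds for almost all frequencies.

**Theorem 6:** Let $x$ be a slew-limited nonresonant $r$-tone signal, $r\ge1$, with all $\omega_j<\pi/\Delta$. Suppose that both thresholds satisfy $|u-a_0|<\sum_{j\ge1}a_j$. Given the infinite bit streams, the algorithm performs step 4 exactly $r$ times and returns $x$.

See Appendix E for both proofs.

The band limit cannot be raised in general. Suppose that $1/\Delta$ is an integer and that all TDC thresholds are multiples of $\Delta$. Replacing $(\omega_j,\phi_j)$ by $(2\pi/\Delta-\omega_j,-\phi_j)$ preserves $x$ on $\Delta\mathbb Z$. If that tone is weak enough for both signals to be slew-limited, no bit changes. The relevant Nyquist frequency is thus set by the TDC step, whatever the ramp rate.

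### B. Noise and Record Length

Let each ramp have an independent, identically distributed voltage error $\eta_k$, independent of the input, so that $s_k=x(k+s_k)+\eta_k$. We analyze the unfolding in step 3, with $D^K_u$ in place of $D_u$. The *folded frequency* of a tone is its frequency modulo $2\pi$.

**Theorem 7:**

(a) Fix the offset, the amplitudes, and integers $\ell_1,\dots,\ell_r\ge0$ with $2\pi\sum_l a_l(\ell_l+1)<1$. Let each $\omega_l$ be uniform on $(2\pi\ell_l,2\pi(\ell_l+1))$ and each phase be uniform, all independently. Fix $j$ and $\epsilon>0$ with $(2\pi(\ell_j+1)+\epsilon)\Delta<\pi$, and suppose that

$$\beta=\min_{u\in\{u_1,u_2\}}\mathbb E\,\beta_j(u-\eta_0)>0.$$

If $\xi$ is within $1/K$ of $\omega_j$ modulo $2\pi$, possibly depending on the data, then

$$\Pr(|\nu-\omega_j|>\epsilon)\le\frac{600}{K\beta^2\Delta^2\epsilon^2}. \tag{6}$$

(b) Let $\eta_k\sim\mathcal N(0,a^2)$, $\omega>0$ and $a(\omega+2\pi)\le1/2$. Any test between the equally likely inputs $a\cos(\omega t+\phi)$ and $a\cos((\omega+2\pi)t+\phi)$, based on $K$ unquantized outputs, errs with probability at least $(1-22a\sqrt K)/2$.

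See Appendix F for proof.

For the tone and noise in (b), choose $u_1=-a/2$, $u_2=a/2$ and $\epsilon=1$. Then $\beta$ is an absolute constant. So, for a random folded frequency and phase, with the folded frequency supplied, order $a^{-2}$ ramps are both necessary and sufficient to unfold the tone. In physical units this is $(mT/A)^2$ for a tone of voltage amplitude $A$. Two thresholds attain the same order as unquantized timing.

## VI. DISCUSSION

The theorems are consistent with the poor performance of the regular converter in [1]. When the ramp rate is lowered at fixed slope and amplitude, uniqueness persists under the conditions of Section IV. In the setting of Theorem 7, however, the number of ramps needed in noise grows as $T^2$. We have not analyzed the algorithm of [1] itself.

Theorem 3 also applies to the ideal integrate-and-fire encoder, whose spike times satisfy $\int_{t_k}^{t_{k+1}}(b+y)=\delta$. Let $y$ be a zero-mean multitone signal whose amplitudes sum to less than $b$, and let $Y$ be an antiderivative. The spike times are the PPM crossings of $-Y/b$ with ramp period $\delta/b$. At any firing rate, they therefore determine $y$ among zero-mean multitone signals unless the interspike intervals are periodic.

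The shape of the reference matters. If the ramp is replaced by a sinusoid $R$, then $x+c(x-R)$ has the same crossings as $x$ for every $c>0$. With that reference, every multitone input other than $R$ has multitone aliases.

Our results have three limitations. Theorems 2–4 assume exact timing and give neither a condition number nor an efficient decoder. Theorem 6 uses an infinite record. Theorem 7 treats unfolding only, and assumes that the folded frequency has been located.

## VII. CONCLUSION

The signal dependence of the PPM sampling times is itself enough to remove aliasing. For slew-limited multitone inputs and exact timing, the only exception is a periodic output. For an input with no integer period, a generic trigger time reduces the required record to one output more than the number of parameters. A stable and efficient decoder for records of comparable length remains to be found.

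## APPENDIX A
## PROOF OF LEMMA 1

*Proof:* Write $x(t)=a_0+\sum_{\lambda\in\Lambda}\hat x_\lambda e^{i\lambda t}$, where $\Lambda=\{\pm\omega_j\}$ and every $\hat x_\lambda\ne0$. Each $t_k$ is nonconstant. Modulo constants, the functions $i\lambda t_k$ generate a free abelian group $M$. Choose integer combinations $f_1,\dots,f_N$ of them that form a basis of $M$, and put $E_\beta=e^{f_\beta}$.

Each $e^{i\lambda t_k}$ is a constant times a Laurent monomial in $E=(E_1,\dots,E_N)$. Hence $s_k\in\mathbb C(E)$. Since $t_k=\tau+\sigma_k+s_k$, every $f_\beta$ lies in $\mathbb C(\tau,E)$. By (1), the functions $\tau,E_1,\dots,E_N$ are algebraically independent. In particular, for complex numbers $\mu_k$,

$$\sum_k\mu_kt_k\text{ constant}\ \Longrightarrow\ \sum_k\mu_k=0\ \text{ and }\ \sum_k\mu_ks_k\text{ constant}. \tag{7}$$

The monomials belonging to the pairs $(\lambda,k)$ are nonconstant. We claim that they are distinct. Otherwise $\lambda t_k-\lambda't_l$ is constant for two different pairs. Then $k\ne l$, and (7) gives $\lambda=\lambda'$. So $t_l=t_k+c$ for a constant $c$. Because $t_k$ is nonconstant, (2) gives

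$$x(t+c)-x(t)\equiv c-(\sigma_l-\sigma_k).$$

The left side is an exponential sum with no constant term, so both sides vanish. This contradicts (4) and proves the claim.

It follows that $\sum_k\mu_ks_k$ is constant only if $\mu=0$. By (7), the $t_k$ are linearly independent over $\mathbb C$ modulo constants.

Let $\kappa_1,\dots,\kappa_d$ be a basis of the group generated by $\Lambda$. The functions $i\kappa_pt_k$ now form a basis of $M$, so their $dK$ exponentials are algebraically independent. Each $s_k$ is a nonconstant Laurent polynomial in the $d$ exponentials with index $k$. Nonconstant Laurent polynomials in disjoint sets of variables are algebraically independent. ∎

## APPENDIX B
## PROOF OF THEOREM 2

*Proof:* It suffices to treat each $n$ separately. Parametrize the competitor by

$$z_{c,\nu}(t)=c_0+\sum_{l=1}^n(c_l\cos\nu_lt+c_{n+l}\sin\nu_lt).$$

Let $\Sigma$ be the set of real $(\tau,t_1,\dots,t_K,c,\nu)$ such that $z_{c,\nu}\not\equiv x$ and

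$$t_k-\tau-\sigma_k=x(t_k)=z_{c,\nu}(t_k),\qquad k=1,\dots,K. \tag{8}$$

This is a real-analytic subset of an open set, and hence a countable union of connected analytic manifolds [15]. If $\tau$ is constant on each of them, only countably many trigger times occur in $\Sigma$.

Otherwise $\Sigma$ contains an analytic arc parametrized by $\tau$. Extend the arc holomorphically to a disc about a real point $\tau^0$. Equations (8) persist on the disc. We show that $K\le3n+1$, by enlarging the arc to a family of dimension at least $K$ in which $z$ and $x$ still agree at $K$ points.

*Step 1: Separate the variables from their exponentials.* List the polynomials $i\omega_jt_k$ and $i\nu_lt_k$ in the variables $(\nu,t)$ as $P_1,\dots,P_L$. On the disc, put $E_\alpha=e^{P_\alpha}$. Define

$$A=\text{Zariski closure of the curve }(\nu,t)\ \text{ in }\mathbb C^{n+K},$$
$$B=\text{Zariski closure of the curve }(c,E)\ \text{ in }\mathbb C^{2n+1}\times(\mathbb C^*)^L.$$

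Both are irreducible. Their dimensions are the transcendence degrees of $F_A=\mathbb C(\nu,t)$ and $F_B=\mathbb C(c,E)$. Reorder the list so that, on the disc, $P_1,\dots,P_N$ form a basis of the rational span of the $P_\alpha$ modulo constants. Here $N\ge1$.

The $K-1$ functions

$$t_k-t_1=\sigma_k-\sigma_1+x(t_k)-x(t_1),\qquad 2\le k\le K,$$

belong to both fields. They are algebraically independent by Lemma 1. Together with (1), this gives

$$N+1\le\operatorname{td}(F_AF_B)\le\dim A+\dim B-(K-1). \tag{9}$$

*Step 2: Impose the exponential equations again.* Let $Y\subset A\times B$ be the analytic set defined by $E_\beta=e^{P_\beta}$ for $\beta\le N$. It contains the point $p$ given by $\tau^0$.

The variety $A\times B$ has the same local dimension at every point, and each holomorphic equation lowers that dimension by at most one [16]. By (9),

$$\dim_pY\ge\dim A+\dim B-N\ge K. \tag{10}$$

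For $\alpha>N$, the disc carries a relation $qP_\alpha=\sum_{\beta\le N}q_\beta P_\beta+\gamma$, with integers $q\ge1$ and $q_\beta$ and a constant $\gamma$. This polynomial relation holds on $A$. Its exponential, $E_\alpha^q=e^\gamma\prod_\beta E_\beta^{q_\beta}$, holds on $B$. Thus $(E_\alpha e^{-P_\alpha})^q=1$ on $Y$. The quantity in parentheses equals one at $p$, and hence near $p$ by continuity. So all the equations $E_\alpha=e^{P_\alpha}$ hold on $Y$ near $p$.

*Step 3: Count the parameters.* On the disc, $x(t_k)=z_{c,\nu}(t_k)$ is a Laurent polynomial identity in $(c,E)$. That identity holds on $B$. By Step 2, we have $x(t_k)=z_{c,\nu}(t_k)$ on $Y$ near $p$.

Project $Y$ to $(c,\nu)\in\mathbb C^{3n+1}$. On the fiber through $p$, near $p$, each $t_k$ is a zero of one fixed nonzero entire function $z-x$, and $E$ is determined by $(\nu,t)$. Hence $p$ is isolated in its fiber. This implies $\dim_pY\le3n+1$ [16], and (10) proves (a).

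For (b), fix $\nu\in\Omega^n$, for which there are countably many choices. Then $\nu$ is constant on $A$, and we project to $c\in\mathbb C^{2n+1}$ instead.

*Sharpness.* Let $X_\theta$ be an $r$-tone signal with parameter vector $\theta\in\mathbb R^{3r+1}$. Choose distinct $\omega_j\in(0,\pi)$, with $\omega_1/2\pi$ irrational. The Jacobian of $\theta\mapsto(X_\theta(k))_{k=0}^{3r}$ has the same column span as the sequences

$$1,\quad\cos\omega_jk,\quad\sin\omega_jk,\quad k\sin(\omega_jk+\phi_j).$$

Apply the filter of degree $2r+1$ with simple zeros $1$ and $e^{\pm i\omega_j}$. It annihilates the first $2r+1$ sequences, which are independent. It maps the remaining ones to sinusoids of nonzero amplitude, observed at $k=0,\dots,r-1$. Choose the phases so that these are multiples of $\cos\omega_jk$. They are then independent, since $\cos\omega_jk$ is a polynomial of degree $k$ in the distinct numbers $\cos\omega_j$. We obtain a parameter $\theta^0$ with nonsingular Jacobian.

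Let $\theta^1$ be obtained by adding $2\pi$ to every frequency. It has the same integer samples and the same Jacobian. The outputs of $\epsilon X_\theta$ are $\epsilon y_k$, where

$$y_k=X_\theta(\tau+k+\epsilon y_k).$$

These $y_k$ are analytic in $(\theta,\epsilon,\tau)$ for small $\epsilon$. For all small $(\epsilon,\tau)$, the implicit function theorem gives a parameter near $\theta^1$ with the same $y_0,\dots,y_{3r}$ as $\theta^0$. Fix a small $\epsilon>0$, so that both signals are slew-limited. ∎

## APPENDIX C
## PROOF OF THEOREM 3

*Proof:* Shift time so that $\tau=0$. If the output has period $q$, then

$$h(t)=\prod_{k=0}^{q-1}\sin\frac{\pi(t-t_k)}q$$

is a nonzero multitone signal that vanishes at every crossing. For small $\epsilon$, the signal $x+\epsilon h$ is slew-limited and has the same output. This proves (b).

For (a), suppose that a nonzero multitone signal $h$ vanishes at every $t_k$. We show that the output is periodic. Write

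$$x(t)=\sum_{j=1}^Jc_je^{i\lambda_jt},\qquad h(t)=\sum_{j=1}^Jd_je^{i\lambda_jt},$$

with distinct real $\lambda_j$, allowing zero coefficients. On $\mathbb T^J$, put $X(\theta)=\sum_j c_je^{i\theta_j}$ and $H(\theta)=\sum_j d_je^{i\theta_j}$. The closure $G$ of $\{k\lambda:k\ge0\}$ is a compact subgroup.

For $\theta\in G$, the function $u\mapsto X(\theta+u\lambda)$ is real, and its derivative has modulus at most $\rho(x)<1$. The equation $u=X(\theta+u\lambda)$ therefore has a unique real solution $U(\theta)$, which is analytic on $G$. We have $s_k=U(k\lambda)$. By density,

$$H(\theta+U(\theta)\lambda)=0\qquad(\theta\in G).$$

Let $G^0$ be the identity component of $G$, and let $q$ be its index. If $U$ is constant on each coset of $G^0$, then $s_{k+q}=s_k$ and we are done.

Otherwise $U$ is nonconstant on some coset $k\lambda+G^0$. The circles $\{wv:w\in\mathbb R\}\subset G^0$ with $v\in\mathbb Z^J$ have dense union in $G^0$. For one of them, the bounded analytic function $u(w)=U(k\lambda+wv)$ is nonconstant. Consequently $1$, $w$ and $u$ are linearly independent. With $g_j=i(v_jw+\lambda_ju)$, we have

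$$u=\sum_jc_je^{ik\lambda_j}e^{g_j},\qquad 0=\sum_jd_je^{ik\lambda_j}e^{g_j}. \tag{11}$$

Let $f_1,\dots,f_N$ be a basis of the additive group generated by the $g_j$. Then $N\ge1$, and no nontrivial rational combination of the $f_\beta$ is constant. The $g_j$ are distinct, so the $e^{g_j}$ are distinct Laurent monomials in the $e^{f_\beta}$.

The second equation in (11) gives $\operatorname{td}\mathbb C(e^f)\le N-1$. The first gives $u\in\mathbb C(e^f)$. Hence $\mathbb C(f,e^f)\subset\mathbb C(w,e^f)$ has transcendence degree at most $N$, contradicting (1). ∎

## APPENDIX D
## PROOF OF THEOREM 4

*Proof of (a):* Allowing zero amplitudes and repeated or zero frequencies, the class is parametrized by a compact subset of the open set $\sum_j|a_j\omega_j|<1$. Every $s_k$ is real analytic on that open set. Cover the pairs of parameters by finitely many closed cubes contained in the product of the open set with itself.

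By Frisch's theorem [17], the ring of germs of real-analytic functions along a closed cube is Noetherian. On each cube, finitely many of the functions $s_k(x)-s_k(z)$ thus generate the ideal of all of them. So agreement on the first $K_0$ outputs, for a suitable $K_0$, implies agreement on all outputs. Now apply Theorem 3.

*Proof of (b):* Shift time so that the ramps start at $k=1,2,\dots$. Let $p_1,\dots,p_J$ be the first $J$ primes and $P$ their product. Let $\chi(k)$ count those that divide $k$. Then

$$\chi(k)=\sum_\alpha c_\alpha e^{i\alpha k},$$

with at most $\sum_j p_j$ frequencies $\alpha\in[0,2\pi)$, all multiples of $2\pi/P$.

For small $\epsilon>0$, let $Q_\alpha$ be the polynomial of degree less than $J$ satisfying

$$Q_\alpha(e^{2\pi i\epsilon l})=e^{-i\alpha\epsilon l},\qquad 0\le l<J.$$

Its coefficients stay bounded as $\epsilon\to0$, because it interpolates $\zeta^{-\alpha/2\pi}$, which is holomorphic near $\zeta=1$. Define

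$$x_0(t)=\epsilon\operatorname{Re}\sum_\alpha c_\alpha e^{i\alpha t}Q_\alpha(e^{2\pi it}),\qquad g(t)=\cos(\sqrt2\pi t)\prod_{l=0}^{J-1}\sin\pi(t-\epsilon l).$$

The two signals $x_\pm=x_0\pm\epsilon g$ are distinct, and are slew-limited for small $\epsilon$. They satisfy

$$x_\pm(k+\epsilon l)=\epsilon\chi(k),\qquad 0\le l<J. \tag{12}$$

For $1\le k<P$ we have $\chi(k)<J$, so both outputs equal $\epsilon\chi(k)$.

Suppose that one of the outputs has a period $q$, which we may take to be a multiple of $2P$. Put $u=s_P$. Since $x_0$ has period $P$, the sequence $g(P+qn+u)$ is constant in $n$. As $\sqrt2$ is irrational, this forces $\prod_l\sin\pi(u-\epsilon l)=0$. Since $u=O(\epsilon)$, we get $u=\epsilon l$ for some $l<J$. But then (12) gives $u=\epsilon\chi(P)=\epsilon J$, a contradiction.

The number of tones is at most $J\sum_j p_j+J+1=O(J^3\log J)$, while $P\ge J!$. Taking $J$ to be a small constant times $(r/\log r)^{1/3}$ proves (b). ∎

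## APPENDIX E
## PROOFS OF LEMMA 5 AND THEOREM 6

*Proof of Lemma 5:* Fix the coordinates $\psi'$ other than $\psi_j$. Up to endpoints, $B_u$ is the indicator of an arc $|\psi_j|<\alpha(\psi')$, where $0\le\alpha\le\pi$. The hypothesis on $u$ implies that $0<\alpha<\pi$ on a nonempty open set. With normalized measure, and for $n_j\ne0$,

$$\widehat B_u(\mathbf n)=\int e^{-i\mathbf n'\cdot\psi'}\,\frac{\sin(n_j\alpha)}{\pi n_j}\,d\psi',\qquad\beta_j(u)=\frac1\pi\int\sin\alpha\,d\psi'>0.$$

If $|n_j|\ge2$, use $|\sin n_j\alpha|<|n_j|\sin\alpha$ for $0<\alpha<\pi$. If $|n_j|=1$ and $\mathbf n'\ne0$, the phase factor is nonconstant on that open set, so the triangle inequality is strict. ∎

*Proof of Theorem 6:* By (5), $b_k(u)=B_u(k\omega+u\omega+\phi)$. The function $B_u$ is Riemann integrable, and $k\omega$ is equidistributed by nonresonance. Approximating $B_u$ in $L^1$ by trigonometric polynomials gives

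$$D_u(\mathbf n\cdot\omega)=\widehat B_u(\mathbf n)\,e^{i\mathbf n\cdot(\phi+u\omega)}, \tag{13}$$

and $D_u=0$ at all other frequencies. The frequencies $\mathbf n\cdot\omega$ are distinct modulo $2\pi$.

Suppose that $\Gamma$ is generated by the tones found so far and that some tone is missing. A maximizer in step 2 exists because $\widehat B_{u_1}(\mathbf n)\to0$. Its index has $n_j\ne0$ for a missing tone $j$. Since $\omega_j\notin\Gamma$, Lemma 5 forces $\mathbf n=\pm\mathbf e_j$.

By (13), the ratio in step 3 is a positive multiple of $e^{\pm i\omega_j\Delta}$. As $\omega_j\Delta<\pi$, steps 3 and 4 return $\omega_j$ and $\phi_j$. After $r$ passes, no spectral line remains outside $\Gamma$.

For step 5, let $\mathcal L(w)=a_0+\sum_j a_jw_j$, and let $\mathcal L'$ be the affine function given by any solution. For each threshold $u$, the vectors $(\cos(\omega_j(k+u)+\phi_j))_j$ are dense in $[-1,1]^r$. The hyperplane $\mathcal L=u$ meets the interior of this cube. By continuity, $\mathcal L'-u$ vanishes on that part of the hyperplane, so

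$$\mathcal L'-u=c_u(\mathcal L-u).$$

Comparing linear parts gives $c_{u_1}=c_{u_2}$. Subtracting the two identities shows that the common value is one. ∎

## APPENDIX F
## PROOF OF THEOREM 7

*Proof of (a):* Fix a threshold $u$. The vectors $\psi_k=(k+u)\omega+\phi$ are uniform and pairwise independent on $\mathbb T^r$. Indeed, $\psi_k$ is uniform given $\omega$, and $(l-k)\omega$ is uniform for $l\ne k$. Also $b_k(u)=B_{u-\eta_k}(\psi_k)$.

Put $\bar\beta_u=\mathbb E\beta_j(u-\eta_0)$. The variables

$$g_k=b_k(u)e^{-i\psi_{k,j}}-\bar\beta_u$$

are centered and pairwise independent, with variance at most one. For $|\delta|\le1/K$,

$$D_u^K(\omega_j+\delta)=e^{i(\phi_j+u\omega_j)}\big(\bar\beta_uF(\delta)+G_u(\delta)\big),$$

where $F(\delta)=K^{-1}\sum_k e^{-ik\delta}$ and $G_u(\delta)=K^{-1}\sum_k g_ke^{-ik\delta}$. We have $|F|\ge\cos1>1/2$. Expanding the exponential gives

$$\sup_{|\delta|\le1/K}|G_u(\delta)|\le\sum_{n\ge0}\frac1{n!}\Big|\frac1K\sum_kg_k(k/K)^n\Big|.$$

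The right side has $L^2$ norm at most $e/\sqrt K$. By Markov's inequality, both suprema are at most $\beta\epsilon\Delta/2\pi$, except with probability at most $8\pi^2e^2/(K\beta^2\epsilon^2\Delta^2)$.

On this event $|G_u/(\bar\beta_uF)|\le\epsilon\Delta/\pi<1$, so each threshold contributes a phase error of at most $\epsilon\Delta/2$. The factor $F$ cancels in the ratio of step 3. Since $(\omega_j+\epsilon)\Delta<\pi$, the argument does not wrap around. The sign change in step 3 cannot increase the distance to $\omega_j>0$. Finally, $8\pi^2e^2<600$, which gives (6).

*Proof of (b):* Fix a ramp $k$. For $0\le v\le2\pi$, put

$$f_v(y)=a\cos((\omega+v)y+\omega k+\phi).$$

The endpoints $v=0$ and $v=2\pi$ are the two inputs evaluated at $k+y$. The solution of $y=f_v(y)+\eta$ has density

$$p_v(y)=\gamma(y-f_v(y))\,(1-f_v'(y)),$$

where $\gamma$ is the $\mathcal N(0,a^2)$ density. We have

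$$|f_v'|\le\tfrac12,\qquad|\partial_vf_v|\le a|y|,\qquad|\partial_vf_v'|\le a+|y|/2.$$

Write $y-f_v(y)=aZ$, so that $Z$ is standard normal under $p_v$ and $|y|\le a(1+|Z|)$. Then

$$|\partial_v\log p_v|\le|Z||y|+2a+|y|\le a(Z^2+2|Z|+3).$$

The $L^2(p_v)$ norm of this bound is less than $7a$. Hence $\|\partial_v\sqrt{p_v}\|_2\le7a/2$, and so $\|\sqrt{p_0}-\sqrt{p_{2\pi}}\|_2\le7\pi a$.

Squared Hellinger distance is subadditive over independent observations. The total variation distance between the two records is therefore at most $7\pi a\sqrt K<22a\sqrt K$. The error probability of any test is at least half of one minus that distance. ∎
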